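# Energy Peak Shaving with Shuffled Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

A client who is billed for peak usage can lower the peak with a battery. Against adversarial demands over $n$ timeslots, Johnson, Bar-Noy, Liu and Feng showed that the best competitive ratio for the peak reduction, with a bounded lossless battery, is $n$ in general and $H_n$ if the peak demand is announced in advance. We ask how well past demands can replace this announcement. An adversary chooses $n+h$ demands, which arrive in uniformly random order, and the first $h$ are unbilled history. The horizon is known. The battery is bounded, starts full, and has any fixed positive efficiency.

Let $\Lambda=\ln\ln\frac{n}{h+1}$. As $\Lambda\to\infty$, the optimal ratio of expected offline to expected online peak reduction is $(1+o(1))\Lambda/\ln\Lambda$. For each fixed $w>0$, the best guaranteed probability of coming within a factor $w\Lambda$ of the offline optimum tends to $1-e^{-w}$. One deterministic algorithm attains all these bounds without being told the peak. The lower bounds hold for randomized algorithms that are told the peak, on i.i.d. demands with two values. Consequently, a constant ratio is achievable if and only if $h=\Omega(n)$.

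*Keywords:* online algorithms, competitive analysis, random order, energy storage, peak shaving

## 1. Introduction

Large consumers of electricity pay for the highest request they make during a billing period. A battery can lower this request by charging when demand is below some threshold and discharging when demand is above it. The difficulty is choosing the threshold. If it is too high, the battery is underused. If it is too low, the battery runs out, and one timeslot can undo the savings of the whole period.

Johnson, Bar-Noy, Liu and Feng [1] measure an online algorithm by its *savings*, the peak demand $D$ minus the peak request. For a bounded lossless battery, they prove that only a $1/n$ fraction of the optimal savings can be guaranteed. The fraction rises to $1/H_n$ if $D$ is known beforehand. They suggest that $D$, or even the optimal threshold, might be predicted from historical data.

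This raises the question of what historical data is worth. It is worth nothing unless the past resembles the future, so we assume that past and future demands are drawn, in random order, from one arbitrary and unknown multiset. This covers independent samples from any unknown distribution. Must the peak still be announced? Is the loss still logarithmic? How much history is needed to obtain a constant fraction of the optimal savings?

### 1.1. Contributions

We answer these questions for a known horizon and an initially full, bounded battery with any fixed positive efficiency. Table 1 summarizes the answers. Here $h$ is the length of the history and $\Lambda=\ln\ln\frac n{h+1}$.

| order | peak announced | history | optimal ratio | source |
|---|---|---|---|---|
| adversarial | no | none | $n$ | [1], lossless |
| adversarial | yes | none | $H_n$ | [1], lossless |
| random | either | none | $(1+o(1))\frac{\ln\ln n}{\ln\ln\ln n}$ | Theorems 4.3, 4.10 |
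| random | either | $h=o(n)$ | $(1+o(1))\frac{\Lambda}{\ln\Lambda}$ | Theorems 4.3, 4.10 |
| random | either | $h=\Omega(n)$ | $\Theta(1)$ | Corollary 4.11 |

Table 1: Optimal competitive ratios for the savings.

Random order thus improves exponentially on $H_n$, and announcing the peak no longer changes even the leading constant. The ratio is nevertheless unbounded, and a history of length $n^{0.99}$ leaves its leading term unchanged.

We also determine the trade-off between ratio and confidence. For fixed $w>0$, our algorithm is within a factor $w\Lambda$ of the optimum with probability at least $1-e^{-w}-o(1)$, and no algorithm guarantees a larger limiting probability. The algorithm does not depend on $w$, and it meets every demand on every input sequence.

These results are asymptotic. The error terms decay very slowly, and we claim no numerical improvement for a billing period of realistic length.

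**Example.** An informal calculation explains the formulas. Take a unit battery and a constant demand interrupted by deep dips, each timeslot being a dip with probability $p$. Every dip refills the battery. The longest gap between dips is about $\ln(np)/p$, so the optimal savings are about $p/\ln(np)$.

An algorithm that has seen no dip by time $t$ must allow for $p\approx1/t$. It should therefore discharge at a rate proportional to $1/(t\ln(en/t))$. These rates sum to about $\Lambda$, so they must be divided by $\Lambda$. The first dip comes at about $X/p$, where $X$ is a standard exponential variable, and the realized ratio is then about $\Lambda X$. Finally, $\mathbb E\min\{1,1/(\Lambda X)\}\sim\ln\Lambda/\Lambda$. Most of our work goes into showing that no multiset is harder than this family.

### 1.2. Related Work

The closest work is [1], whose battery model and objective we use. Mo, Lin, Chen and Qin [2] replace the announced peak by known upper and lower bounds on demand. For storage that only discharges, they compute the optimal adversarial ratio by linear-fractional programming. Like theirs, our thresholds are measured downward from the running maximum. The same authors treat peak minimization in [3]. Lee et al. [4] study peak charges with untrusted advice, using a local generator instead of a battery. We know of no earlier competitive analysis of battery peak shaving in the random-order model, which is surveyed in [5].

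Koksal, Barry and Sel [6] size a power supply and battery for a known stochastic load, using an analogue of effective bandwidth [7]. One term of our threshold is an empirical effective bandwidth. We control it by the time-reversal argument that Vovk [8] uses for conformal change detection.

Our estimates of the offline optimum are longest-run estimates in the tradition of Erdős and Rényi [9], and our benchmark is the conditional value-at-risk of Rockafellar and Uryasev [10]. The weakness of a sublinear history has a precedent in prophet inequalities, where Correa, Dütting, Fischer and Schewior [11] showed that $o(n)$ samples do not improve the guarantee for an unknown distribution.

## 2. Model and Preliminaries

**Definition 2.1.** There are $N=n+h$ timeslots. Slots $1,\dots,h$ are the *history* and slots $h+1,\dots,N$ are *billed*. The demands $d_1,\dots,d_N$ are a uniformly random ordering of a multiset of reals. An online algorithm knows $n$, $h$ and the battery parameters, but not the multiset. In each billed slot $t$ it chooses a request $r_t\ge0$ after seeing $d_1,\dots,d_t$. The peak demand is $D=\max\{0,d_{h+1},\dots,d_N\}$ and the peak request is $R=\max_{t>h}r_t$.

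Negative demands represent surplus free energy, as in [1]. We scale the battery capacity to $1$.

**Definition 2.2.** Let $\eta\in(0,1]$ be the charging efficiency and let $\varphi(z)=\max\{z,\eta z\}$. The battery level satisfies
$$b_{h+1}=1,\qquad b_{t+1}=\min\{1,\ b_t-\varphi(d_t-r_t)\}.$$
An algorithm is *feasible* if the level is never negative on any input. Its savings are $ALG=D-R$, and $OPT$ denotes the largest feasible savings on the realized sequence. It is *$c$-competitive* if $\mathbb E\,OPT\le c\,\mathbb E\,ALG$ for every multiset.

Clearly $0\le OPT\le\min\{1,D\}$. Unrolling the recursion for $1-b_t$ gives the following.

**Observation 2.1.** *Requests are feasible if and only if $\sum_{t\in I}\varphi(d_t-r_t)\le1$ for every interval $I$ of billed slots.*

An i.i.d. sequence, conditioned on its multiset, is in uniformly random order. Hence our guarantees pass to i.i.d. demands, and lower bounds for i.i.d. demands pass to random order.

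**Notation.** Put
$$\Lambda=\ln\ln\frac n{h+1},\qquad A=\ln\Lambda,\qquad \varepsilon=1/A .$$
Asymptotic notation refers to $\Lambda\to\infty$ with $\eta$ fixed. It is uniform in $n$, $h$, the multiset and the algorithm. Except in Corollary 4.11, we assume that $\Lambda$ is sufficiently large. In particular, $N\le2n$, and both $1/n$ and $h/N$ are at most $1/\Lambda$.

Let $D^*$ be the largest value in the multiset. We assume $D^*>0$, since otherwise the algorithm below requests nothing and $ALG=OPT=0$. Then $D\le D^*$, with equality with probability at least $1-h/N$. The *depth* of slot $t$ is $x_t=D^*-d_t$. The truncated mean depth
$$\mu(\tau)=\frac1N\sum_{t=1}^N\min\{x_t,\tau\}$$
depends only on the multiset.

**Probabilistic tools.** We use two standard facts.

(P1) *Negative association* [12]. Suppose a sequence is independent, or is a random ordering of a multiset. If $f_1,\dots,f_m$ are nonnegative functions of disjoint sets of its entries, all nondecreasing or all nonincreasing, then $\mathbb E\prod f_i\le\prod\mathbb Ef_i$. In particular, entries $z_t\in[0,1]$ with mean $p$ have nonpositive covariances, and for every set $J$ of positions and every real $\lambda$,
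$$\mathbb E\exp\Big(\lambda\sum_{t\in J}z_t\Big)\le\exp\big((e^\lambda-1)p|J|\big).\tag{2.1}$$

(P2) *Maximal inequality* [13]. The prefix averages $\bar z_t$ of a finite, bounded, exchangeable sequence form a reverse martingale. Hence, for convex $f\ge0$ and $y>0$,
$$\Pr\Big[\max_{t\ge k}f(\bar z_t)\ge y\Big]\le\mathbb Ef(\bar z_k)/y .$$

## 3. Offline Problem

The offline savings are limited by long runs of demands near the peak. Suppose each slot is labeled *high* or *low*, the labels being independent or randomly ordered. Let $K$ be the length of the longest run of high billed slots.

**Lemma 3.1.** *Let $1\le\ell\le n$ be an integer, and suppose that any $\ell$ consecutive billed slots are all high with probability at least $\pi>0$. Then*
$$\mathbb E\Big(\frac1{\max\{K,1\}}-\frac1\ell\Big)^+\le\frac{8\ell}{(\pi n)^2}.$$

*Proof.* For $k\le\ell$, there are at least $n/(2k)$ disjoint blocks of $k$ billed slots. By (P1),
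$$\Pr[K<k]\le e^{-\pi n/(2k)}\le\frac{4k^2}{(\pi n)^2}.$$
The expectation equals $\sum_{k=2}^\ell\Pr[K<k]/(k(k-1))$, and each term is at most $8/(\pi n)^2$. □

We will compare the online algorithm with a number that depends only on the multiset.

**Definition 3.1.** The *benchmark* is
$$\sigma=\min_{y\ge0}\big\{y+\varepsilon^{-1/2}\,\mathbb E(OPT-y)^+\big\}.$$

**Lemma 3.2.** *We have $\mathbb E\,OPT\le\sigma\le\min\{1,D^*\}$ and $\Pr[OPT>\sigma]\le\sqrt\varepsilon$. Moreover, let $\tau>0$, call slot $t$ high if $x_t<\tau$, and let $\ell,\pi$ be as in Lemma 3.1. Then*
$$\sigma\le\frac1\ell+\varepsilon^{-1/2}\Big(\frac{8\ell}{(\pi n)^2}+\mu(\tau)\Big).\tag{3.1}$$

*Proof.* The first inequality follows from $OPT\le y+(OPT-y)^+$, and the second from the choice $y=\min\{1,D^*\}$. The probability bound is Markov's inequality for $(OPT-y)^+$ at a minimizing $y$.

For Eq. 3.1, recall that $OPT\le1$, which covers the case $K=0$. If $K\ge1$, let $I$ be the first longest run. Observation 2.1 gives $\sum_{t\in I}(d_t-R)\le1$ for every feasible solution, so
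$$OPT\le\frac1K+\frac1K\sum_{t\in I}x_t.$$
Given the set of high slots, the high values are in uniformly random order. The last term therefore has conditional expectation equal to the mean depth of the high values. This is at most $\mu(\tau)$, since each low value contributes the larger amount $\tau$ to that average. Now take $y=1/\ell$ and apply Lemma 3.1. □

**Corollary 3.3.** *Suppose $\sigma>0$.*

*1) If $f$ is the fraction of values with depth less than $\varepsilon^2\sigma$, then $\sigma\ln n\le9\ln(e/f)$.*

*2) If at most a fraction $q$ of the values have depth at least $\tau$, where $q=O(\varepsilon)$ and $nq\ge e^{\sqrt A}$, then*
$$\sigma\le(1+o(1))\frac q{\ln(nq)}+\varepsilon^{-1/2}\mu(\tau).$$

*Proof.* For part 1, note that $f>0$ and let $\ell=\lfloor\ln n/(2\ln(e/f))\rfloor$. If $\ell=0$, the claim follows from $\sigma\le1$. Otherwise $f\ge e/\sqrt n$, so $\ell\le fN/2$. Any $\ell$ slots are then all high with probability at least $(f/2)^\ell\ge n^{-1/2}$. Since $8\varepsilon^{-1/2}\ell^2\le n$, Eq. 3.1 gives
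$$\sigma\le\frac2\ell+\varepsilon^{3/2}\sigma\le\frac{8\ln(e/f)}{\ln n}+\frac\sigma9 .$$

For part 2, fix $\xi\in(0,1)$ and let $\ell=\lfloor(1-\xi)\ln(nq)/q\rfloor$. Then $\ell\to\infty$ and $\ell=o(n)$. When $\ell$ slots are exposed one at a time, each is low with conditional probability at most $qN/(N-\ell)=(1+o(1))q$. We may therefore take $\pi=(nq)^{-1+\xi-o(1)}$. As $\varepsilon^{-1/2}\le\ln(nq)$,
$$\varepsilon^{-1/2}\frac{8\ell^2}{(\pi n)^2}\le8\ln^3(nq)\,(nq)^{-2\xi+o(1)}=o(1).$$
Thus $\sigma\le(1+o(1))/\ell+\varepsilon^{-1/2}\mu(\tau)$. Since $\xi$ is arbitrary, the claim follows. □

## 4. Online Problem

### 4.1. Lower Bounds

Let $\Delta=1+1/\eta$. For a parameter $L\in[A^2,\ e^\Lambda-2A]$, put
$$p=e^L/n,\qquad v_L=p/L .$$
Note that $p(h+1)\le\Lambda^{-2}$. Under the law $\Pr_L$, the demands are independent, and each equals $0$ with probability $p$ and $\Delta$ otherwise.

**Lemma 4.1.** *For every such $L$,*
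$$\Pr\nolimits_L\Big[OPT\ge\frac p{L+\ln L}\Big]\ge1-\frac3L\qquad\text{and}\qquad\mathbb E_L(OPT-2v_L)^+\le\frac{v_L}\Lambda .$$

*Proof.* Call a slot high if its demand is $\Delta$. If $K=0$ then $OPT=0$, and this has probability $p^n\le1/L$. If $K\ge1$ then $OPT=1/K$. Indeed, the longest run permits no more, and the constant request $\Delta-1/K\ge1/\eta$ refills the battery at every zero.

A maximal run begins at the first billed slot or just after a zero. Hence
$$\Pr\nolimits_L\big[K>(L+\ln L)/p\big]\le(1+np)e^{-L-\ln L}\le2/L,$$
which proves the first claim.

For the second, take $\ell=\lceil L/(2p)\rceil\le L/p\le n$. Then $1/\ell\le2v_L$ and $(1-p)^\ell\ge e^{-2L/3}$. Lemma 3.1 bounds the expectation by $8L^2e^{-2L/3}v_L\le v_L/\Lambda$. □

Let $\nu$ be the probability measure on the range of $L$ with density proportional to $1/L$. Its normalizing constant is $\int dL/L=(1-o(1))\Lambda$.

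**Lemma 4.2.** *For every feasible online algorithm, even one that is randomized and told $D$, and uniformly for $1/2\le c\le\Lambda^2$,*
$$\int\Pr\nolimits_L[ALG\ge v_L/c]\,d\nu(L)\le1-e^{-(1+o(1))c/\Lambda}.$$

*Proof.* It suffices to prove this with the algorithm's random choices fixed. Announce $D=\Delta$, and run the algorithm on the sequence in which all $N$ demands equal $\Delta$. Let $m(v)$ be the largest $m\le n$ such that its first $m$ requests are all at most $\Delta-v$. Then
$$\int_0^\infty m(v)\,dv=\sum_{j=1}^n\Big(\Delta-\max_{i\le j}r_{h+i}\Big)^+\le1,\tag{4.1}$$
because the positive terms form an initial segment, and each is at most the discharge in its slot. In particular, $m(v)<n$ for $v>1/n$.

Take $v=v_L/c$, which exceeds $1/n$ because $e^L/L>\Lambda^2$. If the first $h+m(v)+1$ random demands all equal $\Delta$, then $D=\Delta$ and the algorithm makes a request above $\Delta-v$. Therefore
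$$\Pr\nolimits_L[ALG\ge v]\le1-(1-p)^{h+1+m(v)}\le1-\exp\big(-(1+o(1))(\Lambda^{-2}+p\,m(v))\big).$$
Since $dv/dL=(1-1/L)\,p/(cL)$, Eq. 4.1 gives
$$\int p\,m(v_L/c)\,\frac{dL}L\le(1+o(1))c .$$
So the $\nu$-average of $\Lambda^{-2}+p\,m(v_L/c)$ is at most $(1+o(1))c/\Lambda$. Jensen's inequality for the concave function $1-e^{-y}$ completes the proof. □

**Theorem 4.3.** *Consider any feasible online algorithm, possibly randomized and told $D$.*

*1) For some i.i.d. demands with two values, $\mathbb E\,OPT>0$ and $\mathbb E\,ALG\le(1+o(1))\frac{\ln\Lambda}\Lambda\,\mathbb E\,OPT$.*

*2) For each fixed $w>0$, there are i.i.d. demands with two values for which $\Pr[OPT\le w\Lambda\cdot ALG]\le1-e^{-w}+o(1)$.*

*Proof.* For part 1, the inequality $ALG\le OPT$ and Lemma 4.1 give
$$\frac{\mathbb E_LALG}{v_L}\le\frac1\Lambda+\int_{1/\Lambda}^2\Pr\nolimits_L[ALG\ge yv_L]\,dy+\frac1\Lambda .$$
By Lemma 4.2, the $\nu$-average of the integrand is at most $(1+o(1))/(y\Lambda)$. Hence some $L$ satisfies $\mathbb E_LALG\le(1+o(1))v_L\ln\Lambda/\Lambda$. Lemma 4.1 gives $\mathbb E_LOPT\ge(1-o(1))v_L$.

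For part 2, let $c=w\Lambda(1+\ln(A^2)/A^2)$. By Lemma 4.1, the probability in question is at most $\Pr_L[ALG\ge v_L/c]+3/A^2$. Average over $\nu$ and apply Lemma 4.2. □

### 4.2. Threshold Algorithm

For a billed slot $t$, let $M_t=\max_{h<i\le t}d_i$ be the running maximum and let $y_t=M_t-d_t$. The threshold lies below $M_t$ by an amount with three terms.

The first term is a fixed *schedule*, which spends the initial charge. Put
$$a=\frac{1-5\varepsilon}\Lambda,\qquad g(t)=t\ln\Big(e+\frac n{\Lambda t}\Big),\qquad u_t=\frac\varepsilon n+\varepsilon^3\,\mathbf 1[t-h\le A^2]+\frac a{g(t)}.$$
Differentiation shows that $g$ is increasing on $(0,\infty)$.

The second term is the gap between the maximum and an exponential average of the billed demands. With $\theta=\ln n$,
$$G_t=\frac1\theta\ln\Big(\frac1{t-h}\sum_{i=h+1}^te^{\theta d_i}\Big),\qquad\alpha_t=M_t-G_t\ge0.$$

The third term is a truncated average of all drops seen so far, history included. Its truncation level depends on its own value. With $\kappa(\beta)=\varepsilon/\ln(e+n\beta)$, let $\beta_t\ge0$ solve
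$$\beta_t=\frac1t\sum_{i=1}^t\min\big\{(M_t-d_i)^+,\ \kappa(\beta_t)\big\}.$$
The solution exists and is unique because $\kappa$ is continuous and decreasing. It satisfies $\beta_t\le\varepsilon$.

The last two terms must be paid for by recharging, and each is switched off if it runs up too large a debt.

**Definition 4.1.** A sequence $\omega\in\{\alpha,\beta\}$ is *live* at time $t$ if $\sum_{i\in I}(\omega_i-8y_i)\le A^2$ for every interval $I\subseteq[h+1,t]$. Let $\tilde\omega_t=\omega_t$ if $\omega$ is live at $t$, and $\tilde\omega_t=0$ otherwise.

**Algorithm 1.**

> **for** each billed timeslot $t$
>
> $\qquad T_t\leftarrow M_t-u_t-\varepsilon^3(\tilde\alpha_t+\tilde\beta_t)$
>
> $\qquad$ request $\max\{0,T_t\}$

A request that would overflow the battery may be lowered without harm.

**Theorem 4.4.** *Algorithm 1 is feasible, and $ALG\ge0$ on every input.*

*Proof.* No request exceeds $\max\{0,M_t\}\le D$, so $ALG\ge0$. Substituting $y=n/(\Lambda t)$,
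$$\sum_{t=h+1}^N\frac1{g(t)}\le1+\int_{h+1}^N\frac{dt}{g(t)}\le1+\int_{1/(2\Lambda)}^e\frac{dy}y+\int_e^{\exp(e^\Lambda)}\frac{dy}{y\ln y}\le\Lambda+A+3 .$$
Hence $\sum_tu_t\le2\varepsilon+a(\Lambda+A+3)\le1-2\varepsilon$.

The function $\varphi$ is increasing, and $\varphi(u-y)\le u-\eta y$ for $u,y\ge0$. Since $16\varepsilon^3\le\eta$ for large $\Lambda$,
$$\varphi(d_t-r_t)\le u_t+\varepsilon^3(\tilde\alpha_t-8y_t)+\varepsilon^3(\tilde\beta_t-8y_t).$$
In any interval, the slots where $\omega$ is live form an initial segment, and the remaining slots have $\tilde\omega_t-8y_t\le0$. The sum over the interval is therefore at most $1-2\varepsilon+2\varepsilon^3A^2=1$. Now apply Observation 2.1. □

To bound the savings, we use the identity
$$D^*-T_t=(D^*-M_t)+u_t+\varepsilon^3(\tilde\alpha_t+\tilde\beta_t),\tag{4.2}$$
all of whose terms are nonnegative.

**Observation 4.1.** *Let $0\le v\le\sigma$. If $D=D^*$ and $D^*-T_t\ge v$ in every billed slot, then $ALG\ge v$.*

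Clipping requests at zero does no harm here, because $\sigma\le D^*$.

Let $\gamma=\varepsilon^2\sigma$. We call the multiset *flat* if $\sigma\le e^{\sqrt A}/n$. Otherwise we call it *scattered* if at least $\varepsilon N$ values have depth at least $\gamma$, and a *plateau* if fewer do. The schedule alone will handle flat multisets. The terms $\alpha$ and $\beta$ handle the other two types.

### 4.3. Scattered Demands

**Lemma 4.5.** *For a scattered multiset, $ALG\ge\varepsilon^6\sigma/6$ with probability $1-o(1)$.*

*Proof.* We first show that $\alpha$ stays live, using the reversal argument of [8]. Let $\mathcal F_t$ be generated by the multiset $\{d_{h+1},\dots,d_t\}$ and the later demands $d_{t+1},\dots,d_N$. Given $\mathcal F_t$, the demand $d_t$ is uniform on that multiset. So $Y_t=e^{\theta(d_t-G_t)}$ satisfies $\mathbb E[Y_t\mid\mathcal F_t]=1$. The variables $Y_{t+1},\dots,Y_N$ are $\mathcal F_t$-measurable. Removing the earliest factor repeatedly gives $\mathbb E\prod_{t\in I}Y_t=1$ for every billed interval $I$.

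Now $\alpha_t-8y_t\le d_t-G_t$. By Markov's inequality and a union bound over intervals, $\alpha$ is live throughout except with probability at most $n^{2-A^2}=o(1)$.

Call a slot high if $x_t<\gamma$, and let $f\in(0,1-\varepsilon]$ be the fraction of high values. Let $f_j$ be the fraction of high slots among the first $j$ billed slots. By (P1) and (P2),
$$\Pr\Big[\max_{j\ge A^2}f_j\ge\sqrt f\Big]\le\frac{f(1-f)}{A^2(\sqrt f-f)^2}=\frac{1+\sqrt f}{A^2(1-\sqrt f)}\le4\varepsilon .$$
Assume that this event does not occur, that $\alpha$ stays live, and that $D=D^*$. For $t-h\le A^2$ we have $u_t\ge\varepsilon^3\ge\varepsilon^3\sigma$, which suffices.

For later slots, put $\lambda=\frac12\ln(1/f)\ge\varepsilon/2$ and
$$\psi(y)=-\ln\big(e^{-\lambda}+(1-e^{-\lambda})e^{-y}\big).$$
The quantity $e^{-\theta(D^*-G_t)}$ is the average of $e^{-\theta x_i}$ over the billed slots so far. At most a fraction $\sqrt f=e^{-\lambda}$ of these are high, so $\theta(D^*-G_t)\ge\psi(\theta\gamma)$. By part 1 of Corollary 3.3,
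$$\theta\gamma\le9\varepsilon^2(1+2\lambda)\le\lambda.$$
The function $\psi$ is concave with $\psi(0)=0$. Therefore
$$\frac{\psi(\theta\gamma)}{\theta\gamma}\ge\frac{\psi(\lambda)}\lambda=1-\frac{\ln(2-e^{-\lambda})}\lambda\ge1-\frac{1-e^{-\lambda}}\lambda\ge\frac\varepsilon6 .$$
For the last step, note that $1-(1-e^{-\lambda})/\lambda$ is increasing and is at least $\lambda/3$ for $\lambda\le1$. Eq. 4.2 now gives
$$D^*-T_t\ge\varepsilon^3(D^*-G_t)\ge\varepsilon^6\sigma/6 ,$$
and Observation 4.1 applies. □

### 4.4. Plateau Demands

Throughout this subsection the multiset is a plateau. Let $s\ge0$ be the unique solution of $s=\mu(\kappa(s))$. Write
$$L=\ln(e+ns),\qquad\kappa=\kappa(s)=\frac\varepsilon L,\qquad z_t=\frac{\min\{x_t,\kappa\}}\kappa,\qquad p=\frac s\kappa,\qquad L_0=\ln(n\sigma).$$
The $z_t$ are a random ordering of values in $[0,1]$ with mean $p$. Let $\bar z_t$ be the average of $z_1,\dots,z_t$. Since the multiset is not flat, $L_0>\sqrt A$.

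The first lemma shows that dips, as measured by $p$, are asymptotically at least as frequent as in a lower-bound instance with savings $\sigma$.

**Lemma 4.6.** *We have $p\ge(1-o(1))\sigma L_0$ and $s\ge\varepsilon\sigma/2$.*

*Proof.* If $s\ge\varepsilon\sigma$, then
$$p=sL/\varepsilon\ge\sigma L\ge\sigma(L_0-\ln A)=(1-o(1))\sigma L_0,$$
and we are done.

Suppose $s<\varepsilon\sigma$. Then $L\le(1+o(1))L_0=O(\ln n)$. Part 1 of Corollary 3.3, with $f>1-\varepsilon$, gives $\sigma=O(1/\ln n)$. Hence
$$p\le\varepsilon+\gamma/\kappa=\varepsilon+\varepsilon\sigma L=O(\varepsilon).$$
At most a fraction $p$ of the values have depth at least $\kappa$. We may thus apply part 2 of Corollary 3.3 with $\tau=\kappa$ and $q=\max\{p,\sigma\}$, obtaining
$$\sigma\le(1+o(1))\frac q{L_0}+\varepsilon^{-1/2}s\le(1+o(1))\frac q{L_0}+\sqrt\varepsilon\,\sigma .$$
So $q\ge(1-o(1))\sigma L_0>\sigma$, which forces $q=p$. Finally, $s=\varepsilon p/L\ge(1-o(1))\varepsilon\sigma$. □

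In particular, $np\ge e^{\sqrt A}$ and $8\gamma\le s$. Although the algorithm knows neither $D^*$ nor $\kappa$, its estimate is controlled on both sides by $\bar z_t$.

**Lemma 4.7.** *In every billed slot,*
$$\beta_t\le\max\{s,\kappa\bar z_t\}\qquad\text{and}\qquad(D^*-M_t)+\beta_t\ge\min\{s,\kappa\bar z_t\}.$$

*Proof.* If $\beta_t>s$, then $\kappa(\beta_t)\le\kappa$. As $(M_t-d_i)^+\le x_i$, the $i$th term in the definition of $\beta_t$ is at most $\kappa z_i$. This proves the first inequality.

If $\beta_t<s$, then $\kappa(\beta_t)\ge\kappa$. As $(M_t-d_i)^+\ge x_i-(D^*-M_t)$, the $i$th term is at least $\kappa z_i-(D^*-M_t)$. This proves the second. □

**Lemma 4.8.** *With probability $1-O(1/\Lambda)$, the sequence $\beta$ is live throughout.*

*Proof.* We show that each of the following events fails with probability $O(1/\Lambda)$.

(a) One of the first $\lceil A\rceil$ billed slots has depth less than $\gamma$.

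(b) $\bar z_t\le\Lambda p$ for all $t$.

(c) $t\bar z_t\le2pt+A+2$ for all $t$.

(d) $\sum_{t\in I}(p/2-z_t)\le2\ln(Np)+A+1$ for every interval $I$.

Event (a) fails with probability at most $\varepsilon^A\le1/\Lambda$ by (P1). Event (b) fails with probability at most $1/\Lambda$ by (P2).

For (c), let $t_j=\min\{N,\lfloor j/p\rfloor\}$ for $j\ge1$. Eq. 2.1 with $\lambda=1$ gives
$$\Pr[t_j\bar z_{t_j}\ge2j+A]\le e^{-(3-e)j}/\Lambda.$$
These probabilities sum to at most $4/\Lambda$. If none of these events occurs, then (c) follows by taking $j=\lceil pt\rceil$, for which $t\le t_j$.

For (d), cut $[1,N]$ into at most $Np$ complete blocks of $\lceil1/p\rceil$ slots and a shorter remainder. Eq. 2.1 with $\lambda=-1$ gives $\mathbb E\exp\sum_{t\in J}(p/2-z_t)\le1$ for every $J$. At most $(Np)^2$ intervals are unions of complete blocks. So, except with probability $1/\Lambda$, each of them has sum at most $2\ln(Np)+A$. Any interval consists of such a union, possibly empty, and at most $2/p$ other slots. Those slots contribute at most $1$.

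Assume that (a)–(d) hold. For $t>h+\lceil A\rceil$, event (a) gives $y_t\ge x_t-\gamma\ge\kappa z_t-\gamma$. Lemma 4.7 gives $\beta_t\le3s+\kappa(\bar z_t-3p)^+$. Since $8\gamma\le s=\kappa p$,
$$\beta_t-8y_t\le\kappa(\bar z_t-3p)^++8\kappa(p/2-z_t).\tag{4.3}$$
By (b) and (c), the quantity $(\bar z_t-3p)^+$ is at most $\min\{\Lambda p,(A+2)/t\}$, and it vanishes for $t\ge(A+2)/p$. Thus
$$\sum_t(\bar z_t-3p)^+\le\int_0^{(A+2)/p}\min\Big\{\Lambda p,\frac{A+2}t\Big\}dt=(A+2)(A+1).$$
As $\kappa\le1/A$, the first term of Eq. 4.3 sums to $O(A)$ over any interval.

Next, $Np\le2nsLA\le2e^LLA$. By (d), the second term sums to at most $(\varepsilon/L)\cdot O(L+A)=O(1)$. Each of the first $\lceil A\rceil$ billed slots contributes at most $\beta_t\le1$. Every interval sum of $\beta_t-8y_t$ is therefore at most $O(A)$, which is below $A^2$. □

**Lemma 4.9.** *Uniformly for $e^{2\sqrt A}\le c\le A\Lambda$,*
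$$\Pr[ALG\ge\sigma/c]\ge(1-o(1))(1-e^{-c/\Lambda}).$$

*Proof.* Let $v=\sigma/c$ and $w=c/\Lambda$. We show that the schedule keeps the threshold $v$ below the peak until a time $k$, and that with the stated probability $\beta$ does so from then on.

Put $L_1=L_0+2\ln L_0$ and $t_0=a/(vL_1)$. Then
$$\frac n{\Lambda t_0}=\frac{n\sigma L_1}{c(1-5\varepsilon)}\le e^{L_0}L_1\le e^{L_1}-e .$$
Hence $g(t_0)\le t_0L_1=a/v$, and $u_t\ge v$ in every billed slot $t\le t_0$.

Lemma 4.6 gives $pt_0\ge(1-o(1))w$. Let $k=\lceil\min\{t_0,w/p\}\rceil$, so that
$$(1-o(1))w\le kp\le A+1 .$$
Since $np\ge e^{\sqrt A}$, we have $k\le N$. The schedule covers all billed slots $t<k$.

Let $\zeta=2kv/(\varepsilon^3\kappa)$. By Lemma 4.6,
$$\zeta=\frac{2kpv}{\varepsilon^3s}\le\frac{4A^4}c\,kp .$$
As $1-e^{-kp}\ge kp/(1+kp)\ge kp/(A+2)$, it follows that $\zeta=o(1-e^{-kp})$.

Cut the sequence, history included, into consecutive complete blocks of $k$ slots. Let $V_j$ be the product of $1-z_i$ over block $j$. The $V_j$ are exchangeable, and $\mathbb EV_j\le e^{-kp}$ by (P1). By (P2), all their prefix averages are below $1-\zeta$ with probability at least
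$$1-\frac{e^{-kp}}{1-\zeta}\ge1-e^{-kp}-\zeta\ge(1-o(1))(1-e^{-w}).$$
Suppose this happens. The sum of the $z_i$ over block $j$ is at least $1-V_j$, so the first $m$ blocks have total at least $m\zeta$. For $t\ge k$, take $m=\lfloor t/k\rfloor\ge t/(2k)$ to obtain
$$\kappa\bar z_t\ge\frac{\kappa\zeta}{2k}=\frac v{\varepsilon^3}.$$
Also $s\ge\varepsilon\sigma/2\ge v/\varepsilon^3$. If $\beta$ stays live, Eq. 4.2 and Lemma 4.7 give $D^*-T_t\ge v$ for all billed $t\ge k$.

The probability that $\beta$ does not stay live or that $D\ne D^*$ is $O(1/\Lambda)$. This is $o(1-e^{-w})$, because $w\ge e^{2\sqrt A}/\Lambda$. Observation 4.1 completes the proof. □

### 4.5. Competitiveness and Length of History

**Theorem 4.10.** *Fix $\eta\in(0,1]$. Algorithm 1, which is deterministic and is not told $D$, satisfies the following for every multiset as $\Lambda\to\infty$.*

*1) $\mathbb E\,OPT\le(1+o(1))\frac\Lambda{\ln\Lambda}\,\mathbb E\,ALG$.*

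*2) For each fixed $w>0$, $\Pr[OPT\le w\Lambda\cdot ALG]\ge1-e^{-w}-o(1)$.*

*Both bounds are asymptotically optimal, by Theorem 4.3.*

*Proof.* Let $c_0=e^{2\sqrt A}$. We claim that, uniformly for $c_0\le c\le A\Lambda$,
$$\Pr[ALG\ge\sigma/c]\ge(1-o(1))(1-e^{-c/\Lambda}).\tag{4.4}$$
For a flat multiset, $u_t\ge\varepsilon/n\ge\sigma/c_0$, and Observation 4.1 applies with probability at least $1-h/N$. For a scattered multiset, use Lemma 4.5 and $\varepsilon^6/6\ge1/c_0$. For a plateau, the claim is Lemma 4.9.

Since $ALG\ge0$, integrating Eq. 4.4 gives
$$\mathbb E\,ALG\ge(1-o(1))\,\sigma\int_{c_0}^{\varepsilon\Lambda}\frac{1-e^{-c/\Lambda}}{c^2}\,dc=(1-o(1))\frac\sigma\Lambda\ln\frac{\varepsilon\Lambda}{c_0}.$$
The logarithm equals $A-\ln A-2\sqrt A=(1-o(1))\ln\Lambda$. Part 1 follows from $\sigma\ge\mathbb E\,OPT$.

For part 2, take $c=w\Lambda$ in Eq. 4.4 and recall that $\Pr[OPT>\sigma]\le\sqrt\varepsilon$. □

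**Corollary 4.11.** *Fix $\eta\in(0,1]$ and let $h=h(n)$. Whether or not $D$ is announced, the optimal random-order competitive ratio is bounded as $n\to\infty$ if and only if $h=\Omega(n)$.*

*Proof.* If $n/(h+1)$ is unbounded, then so is the ratio, by Theorem 4.3.

Otherwise, choose a constant $C$ that bounds $n/(h+1)$. Take it large enough that Algorithm 1 is feasible and $(2\Lambda/\ln\Lambda)$-competitive whenever $\Lambda\ge\ln\ln C$. For $n\ge C$, keep only the last $h'=\lfloor n/C\rfloor-1\le h$ history demands. Given the discarded demands, the rest are in uniformly random order, and $C\le n/(h'+1)\le2C$. Algorithm 1 therefore has bounded ratio.

For $n<C$, request $\max\{0,d_t-1/n\}$ in each slot. This is feasible and saves $\min\{D,1/n\}\ge OPT/C$. □

## 5. Conclusion

For an initially full battery of fixed positive efficiency, we determined the optimal random-order competitive ratio for peak reduction, with its leading constant, for every sublinear amount of history. Knowing the peak, which is decisive against an adversarial order, has no first-order value here. What limits the algorithm is not knowing how often it will be able to recharge, and only a history of linear length reduces this cost to a constant. Several questions remain open:

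- the optimal constant ratio when $h$ is a fixed multiple of $n$
- bounds with small explicit constants for realistic horizons
- demands with daily cycles or Markov dependence
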